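# A Crofton Formula and Simultaneous Projection Algorithms for Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study equilibrium problems in $\mathbb R^n$ given by a continuous bifunction which is convex in its second argument. Iusem and Sosa treated them by successive projections, and left open whether simultaneous projection methods can profit from the equilibrium structure. For pseudomonotone problems on a compact convex set we prove that the subgradient cuts are, up to a null set, all the halfspaces which contain the solution set but not the feasible set, each occurring once. The cuts therefore carry a canonical, locally defined measure, with an explicit curvature density when the diagonal gradient exists and is Lipschitz. Averaging the projections onto the violated cuts with this measure moves any feasible point exactly $1/(n+1)$ of the way to a solution. Hence one overrelaxed step solves the problem, and the unrelaxed method converges linearly with ratio $n/(n+1)$, without strong monotonicity, error bounds or uniqueness. Eventual linear convergence, with a ratio depending only on $n$, persists for solvable pseudomonotone problems on unbounded sets and for exact projections. On compact sets, with a Lipschitz diagonal gradient and integrable curvature, a signed version of the formula requires no monotonicity if the solution is unique. Each iteration is one integral, whose cost we do not estimate.

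**Keywords:** Equilibrium Problems, Convex Feasibility Problems, Simultaneous Projection Methods, Integral Geometry.

## 1 Introduction

We deal with the *Equilibrium Problem*

$$\text{EP: find } \bar x\in K \text{ with } f(\bar x,y)\ge 0 \text{ for every } y\in K,$$

under the following standing assumptions:

1. $K\subset\mathbb R^n$ is nonempty, closed and convex,

2. $f:K\times K\to\mathbb R$ is continuous, and

   P1. $f$ vanishes on the diagonal of $K\times K$,

   P2. $f$ is convex in its second argument.

The solution set is denoted by $S$. We call $f$ *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. The format goes back to [12] and [4]. The reader may keep in mind the following cases.

**Examples**

**a) Convex minimization:** $f(x,y)=g(y)-g(x)$, with $g$ convex and continuous. This $f$ is pseudomonotone.

**b) Variational inequalities:** $f(x,y)=\langle F(x),y-x\rangle$, with $F$ continuous. Here $f$ is pseudomonotone when $F$ is, in particular when $F$ is monotone.

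**c) Nash equilibria:** $f(x,y)=\sum_i[g_i(y_i,x_{-i})-g_i(x)]$, where the loss $g_i$ is continuous, and convex in the strategy of player $i$. This $f$ is pseudomonotone for two-person zero-sum games, but not in general.

Iusem and Sosa [15] associate with EP the closed convex sets $L_f(y)=\{x\in K:f(y,x)\le0\}$, and the Convex Feasibility Problem (CFP) of finding a point in $Y_f=\bigcap_{y\in K}L_f(y)$. One has $Y_f\subset S$, with equality for pseudomonotone $f$. They show that *successive* projection methods, which use one set per iteration, behave better on this CFP than on an arbitrary one, because the search for the next set can be confined to a ball.

*Simultaneous* methods, which originate with Cimmino [8], average the projections onto all the sets. For infinitely many sets the step is

$$x^{m+1}=x^m+\lambda\Big(\int P_{L_f(y)}(x^m)\,d\nu(y)-x^m\Big),$$

where $\nu$ is a probability measure and $P_C$ is the orthogonal projection onto $C$; see [7]. The sets may be replaced by halfspaces containing them, and the weights may be renormalized over the violated constraints, as in [14]. It is reported in [15] that no way was found to exploit the structure of EP in such methods. This is the question we address.

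For an arbitrary CFP, no choice of weights gives a rate depending only on $n$ and $\lambda$, as two halfplanes forming a thin wedge show. Linear rates are known under linear regularity of the sets [3], [17], and, for equilibrium problems and variational inequalities, under strong pseudomonotonicity or error bounds [10], [20]. Their ratios depend on the problem. The ellipsoid method of [1] needs no such hypotheses, but it controls a gap function and not the distance to $S$.

We will see that pseudomonotone problems have no thin wedges. A nonzero subgradient of $f(y,\cdot)$ at $y$ determines a halfspace containing $L_f(y)$, which we call a cut. In Section 3 we prove that, for compact $K$ and pseudomonotone $f$, the cuts run once through almost all the halfspaces which contain $S$ and do not contain $K$. Thus, up to a null set, the family of cuts depends on $f$ only through $S$. The motion invariant measure on halfspaces then induces a measure on the cuts, which is determined locally by $f$. If $\nu_x$ is its normalized restriction to the cuts $H$ violated by $x\in K\setminus S$, our main result reads

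$$x+(n+1)\int\big(P_H(x)-x\big)\,d\nu_x(H)\ \in\ S. \tag{1}$$

When the diagonal gradient of $f$ exists and is Lipschitz, the measure has a density given by a determinant of first derivatives, so that (1) solves the problem by quadrature. A companion formula then gives an unbiased estimator of a solution from the data at one random point. In Section 4 we derive simultaneous algorithms for pseudomonotone problems on possibly unbounded sets, with linear convergence ratios independent of $f$ and $K$. In Section 5 we extend (1), with signed weights, to two classes of nonmonotone problems. Section 6 concerns the remotest set control of [15].

Our rates count iterations, and each iteration requires an integral, as each iteration in [15] requires a global maximization. The density can be very concentrated when the problem is ill conditioned, and we claim no bound on the work needed to approximate the integral.

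Several ingredients are classical. For smooth convex minimization, the description of the cuts reflects the fact that the normals to a convex level set cover the sphere once. Our measure is modelled on Alexandrov's integral curvature, and Lemma 2.3 is a weighted form of the usual argument that a convex body contains its Steiner point [19]. Expressing total curvature as an average number of contacts with hyperplanes is the exchange theorem for foliations; see [16]. Integrals which detect isolated zeros of vector fields go back to Kronecker, see also [6], and the case of a unique solution in Section 5 is related to them. To our knowledge, what is new is the description of the cuts for pseudomonotone bifunctions, which need not come from a potential or have isolated solutions, together with (1) and the resulting rates.

## 2 Preliminaries

We write $B(x,r)$ for the closed ball and $d(x,C)$ for the distance to a set, with $d(x,\emptyset)=\infty$. For a nonempty closed convex $C\subset K$, the problem with $C$ in place of $K$ is denoted by EP($C$), and its solution set by $S(C)$.

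**Theorem 2.1.** *i) ([12]) If $K$ is compact then $S\ne\emptyset$.*

*ii) ([15], Section 2) $Y_f\subset S$. If $f$ is pseudomonotone then $Y_f=S$, so that $S$ is closed and convex.*

We also use the standard inequality (see [3])

$$\|x+\lambda(P_C(x)-x)-z\|^2\le\|x-z\|^2-\lambda(2-\lambda)\,d(x,C)^2, \tag{2}$$

valid for closed convex $C$, $z\in C$ and $\lambda\in[0,2]$. The next lemma is a form of the passage from local to global solutions used in [4] and [15].

**Lemma 2.2.** *Let $x\in\mathbb R^n$, $r>0$ and $s\in S(K\cap B(x,r))$. If $s\notin S$, then $\|x-s\|=r$ and $s=P_{L_f(s)}(x)$.*

**Proof**: Suppose that some $z\in L_f(s)$ satisfies $\|z-x\|<r$. For $y\in K$ and small $\theta>0$, the point $(1-\theta)z+\theta y$ lies in $K\cap B(x,r)$. By P2,
$$0\le(1-\theta)f(s,z)+\theta f(s,y)\le\theta f(s,y),$$
which gives $s\in S$, a contradiction. Hence $d(x,L_f(s))\ge r\ge\|x-s\|$. Since $s\in L_f(s)$ by P1, both claims follow. □

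Let $\Sigma$ be the unit sphere, $\sigma$ its surface measure (counting measure if $n=1$), and $\omega_n$ the volume of the unit ball. We identify $(u,p)\in\Sigma\times\mathbb R$ with the halfspace $\{z:\langle u,z\rangle\le p\}$. The measure $d\Lambda=d\sigma(u)\,dp$ is invariant under rigid motions of $\mathbb R^n$.

For a nonempty compact $Z$, let $h_Z(u)=\max_{z\in Z}\langle u,z\rangle$. This function is Lipschitz, and $\nabla h_Z(u)\in Z$ wherever the gradient exists. If $\phi$ is locally Lipschitz and positively homogeneous of degree $k+1\ge1$, the divergence theorem and polar coordinates give

$$\int_\Sigma\phi(u)\,u\,d\sigma=\int_{B(0,1)}\nabla\phi(z)\,dz=\frac1{n+k}\int_\Sigma\nabla\phi\,d\sigma. \tag{3}$$

Taking $\phi=h_Z$, we see that a compact convex $Z$ contains its *Steiner point*
$$\operatorname{st}(Z)=\frac1{\omega_n}\int_\Sigma h_Z(u)\,u\,d\sigma .$$

From now on we fix an exponent $q\ge1$ and put
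$$\beta=\frac q{n+q}.$$
Formula (1) corresponds to $q=1$.

**Lemma 2.3.** *Let $Z$ be nonempty, compact and convex, and let $x\notin Z$. Put $A=\{(u,p):h_Z(u)<p<\langle u,x\rangle\}$ and $t=\langle u,x\rangle-p$. Then $0<\int_At^{q-1}d\Lambda<\infty$, and there exists $s\in Z$ such that*

$$\int_At^q\,u\,d\Lambda=\beta\,(x-s)\int_At^{q-1}\,d\Lambda. \tag{4}$$

**Proof**: Let $\delta(u)=\max\{0,\langle u,x\rangle-h_Z(u)\}$. This continuous function is not identically zero, because $x$ can be strictly separated from $Z$. Integration in $p$ gives
$$\int_At^{q-1}d\Lambda=\frac1q\int_\Sigma\delta^q\,d\sigma\in(0,\infty),\qquad \int_At^qu\,d\Lambda=\int_\Sigma\frac{\delta^{q+1}}{q+1}\,u\,d\sigma .$$
By (3) with $k=q$, the last integral equals $(n+q)^{-1}\int_\Sigma\delta^q\,(x-\nabla h_Z)\,d\sigma$. Thus (4) holds with
$$s=\frac{\int_\Sigma\delta^q\,\nabla h_Z\,d\sigma}{\int_\Sigma\delta^q\,d\sigma},$$
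which is an average of points of $Z$. □

Finally, we recall the area formula ([11], Section 3.3). Let $U\subset\mathbb R^n$ be open, and let $\Phi:U\to\Sigma\times\mathbb R$ be locally Lipschitz, with $n$-dimensional Jacobian $J\Phi$. Then, for measurable $g\ge0$,

$$\int_Ug\,J\Phi\,dw=\int\sum_{w\in\Phi^{-1}(u,p)}g(w)\ d\Lambda(u,p). \tag{5}$$

## 3 A Crofton formula for EP

In this section $K$ is compact. As in [15], consider the diagonal subdifferential
$$\Gamma_f(y)=\{v\in\mathbb R^n: f(y,z)\ge\langle v,z-y\rangle\ \text{ for all } z\in K\}.$$
It is convex, and it contains $0$ if and only if $y\in S$.

A *cut* is a pair $(y,u)\in K\times\Sigma$ such that $\eta u\in\Gamma_f(y)$ for some $\eta>0$. Its halfspace $H(y,u)=\{z:\langle u,z-y\rangle\le0\}$ contains $L_f(y)$, and has coordinates
$$\pi(y,u)=(u,\langle u,y\rangle).$$
Let $\mathcal C$ be the set of cuts. It is a countable union of compact sets, as one sees by restricting $\eta$ to $[1/k,k]$. For a nonempty compact $Z\subset K$, define
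$$\Omega(Z)=\{(u,p):h_Z(u)<p<h_K(u)\}.$$
These are the halfspaces which contain $Z$ in their interior and do not contain $K$.

**Theorem 3.1.** *Assume that $K$ is compact and $f$ is pseudomonotone.*

*i) $\Omega(S)\subset\pi(\mathcal C)\subset\{(u,p):h_S(u)\le p\le h_K(u)\}$.*

*ii) The set $\Delta$ of halfspaces generated by more than one cut is a Borel set with $\Lambda(\Delta)=0$.*

**Proof**: i) The second inclusion holds because $S\subset L_f(y)\subset H(y,u)$ and $y\in K$. For the first one, take $(u,p)\in\Omega(S)$ and let $C=\{z\in K:\langle u,z\rangle\ge p\}$. By Theorem 2.1(i) there is $y\in S(C)$, and then the minimum of $f(y,\cdot)$ over $C$ is $0$. Since $p<h_K(u)$, the constraint defining $C$ satisfies Slater's condition in $K$. So there is a multiplier $\eta\ge0$ with
$$f(y,z)\ge\eta\,(\langle u,z\rangle-p)\quad\text{for all } z\in K.$$
If $\eta=0$ then $y\in S\cap C$, contrary to $h_S(u)<p$. Hence $\eta>0$. Taking $z=y$ gives $\langle u,y\rangle\le p$, and equality holds because $y\in C$. Thus $\eta u\in\Gamma_f(y)$ and $\pi(y,u)=(u,p)$.

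ii) The set $\Delta$, like the sets $\Delta_e$ below, is a continuous image of a subset of $\mathcal C\times\mathcal C$ defined by finitely many closed or open conditions. These sets are therefore countable unions of compact sets.

After a translation we may assume that $0\in S$. Then all cuts have $p\ge0$, and the halfspaces with $p=0$ form a null set. For $p>0$ we use the coordinate $a=u/p$, which is a diffeomorphism onto $\mathbb R^n\setminus\{0\}$. Let $Y(a)$ be the set of $y$ such that $(y,a/\|a\|)\in\mathcal C$ and $\langle a,y\rangle=1$.

Two different points of $Y(a)$ are linearly independent. Hence some $e\in\mathbb Q^n$ has positive inner product with one of them and negative inner product with the other. Let $\Delta_e$ be the set of $a$ such that $\langle e,\cdot\rangle$ takes both signs on $Y(a)$. It suffices to show that each $\Delta_e$ is Lebesgue null.

Suppose that $a$ and $a'=a+\theta e$ belong to $\Delta_e$, with $\theta>0$. Choose $y\in Y(a)$ with $\langle e,y\rangle>0$, and $y'\in Y(a')$ with $\langle e,y'\rangle<0$. Then
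$$\langle a,y'-y\rangle=-\theta\langle e,y'\rangle>0,\qquad\langle a',y-y'\rangle=\theta\langle e,y\rangle>0 .$$
By the definition of a cut, $f(y,y')>0$ and $f(y',y)>0$, which contradicts pseudomonotonicity. So $\Delta_e$ meets each line parallel to $e$ at most once, and it is null by Fubini's theorem. □

Item (ii) is an analogue of the almost everywhere single-valuedness of monotone operators [21]; see [2] for related results on quasimonotone operators.

For $(u,p)\in\pi(\mathcal C)\setminus\Delta$, let $(\hat y(u,p),u)$ be the only cut generating $(u,p)$. The map $\hat y$ is Borel, because the preimage of a closed set $E$ is $\pi(\mathcal C\cap(E\times\Sigma))\setminus\Delta$. We define the *curvature measure* $\mu$ of EP as the image of $\Lambda$ under $(u,p)\mapsto(\hat y(u,p),u)$. Equivalently,
$$\mu(E)=\Lambda(\pi(E))\quad\text{for Borel } E\subset\mathcal C .$$
In words, a set of cuts is weighted by the measure of the halfspaces it generates. This definition is local and makes no reference to $S$. Theorem 3.1 yields the Crofton formula

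$$\int_{\mathcal C}g\circ\pi\ d\mu=\int_{\Omega(S)}g\,d\Lambda \tag{6}$$

for every locally bounded Borel function $g$. In particular, $\mu$ is finite.

Given $x\in K$, the *depth* of a cut is $t=\langle u,x-y\rangle$, and the cut is *violated* if $t>0$. In that case $P_{H(y,u)}(x)=x-tu$. When the violated cuts have positive measure, we denote by $\nu_x$ the probability measure on them proportional to $t^{q-1}d\mu$.

**Theorem 3.2.** *Assume that $K$ is compact and $f$ is pseudomonotone, and let $x\in K$. The violated cuts have measure zero if and only if $x\in S$. If $x\notin S$, there exists $s\in S$ such that*

$$\int P_{H(y,u)}(x)\,d\nu_x=x+\beta\,(s-x). \tag{7}$$

*In particular, (1) holds.*

**Proof**: A point of $S$ violates no cut. Let $x\notin S$. Since $\langle u,x\rangle\le h_K(u)$, the halfspaces in $\Omega(S)$ which do not contain $x$ form the set $A$ of Lemma 2.3, with $Z=S$. By (6) and that lemma, the violated cuts have positive measure, and $\int tu\,d\nu_x=\beta(x-s)$ for some $s\in S$. This is (7). □

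Next we compute $\mu$ under the following assumption, in which $N_K$ is the normal cone:

D) There is a Lipschitz map $F:K\to\mathbb R^n$ such that $\Gamma_f(y)=F(y)+N_K(y)$ for all $y\in K$.

It holds if each $f(y,\cdot)$ has an extension differentiable at $y$ whose gradient there, the *diagonal gradient* $F(y)$, is Lipschitz in $y$. No regularity of $K$ is needed. Using Robinson's normal map [18], put

$$y(w)=P_K(w),\qquad v(w)=F(y(w))+w-y(w).$$

The map $w\mapsto(y(w),v(w))$ is a Lipschitz bijection from $\mathbb R^n$ onto the graph of $\Gamma_f$, with inverse $w=y+v-F(y)$. On the open set $U=\{w:v(w)\ne0\}$ define $u(w)=v(w)/\|v(w)\|$ and

$$\kappa(w)=\frac1{\|v\|^{n-1}}\det\begin{pmatrix}Dv&-u\\ u^TDy&0\end{pmatrix}. \tag{8}$$

We set $\kappa=0$ on the null set where $y$ or $v$ is not differentiable, and $u=0$, $\kappa=0$ outside $U$. In the interior of $K$, (8) reduces to
$$\kappa=\frac{F^T\operatorname{adj}(DF)\,F}{\|F\|^{n+1}},$$
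which for $F=\nabla g$ is the Gauss curvature of the level sets of $g$.

Let $\Phi(w)=\pi(y(w),u(w))$ for $w\in U$. We call $(u,p)$ *regular* if $\kappa\ne0$ at every point of $\Phi^{-1}(u,p)$.

**Proposition 3.3.** *Assume that $K$ is compact and (D) holds.*

*i) $J\Phi=|\kappa|$ almost everywhere. Almost every $(u,p)$ is regular, and the fibers of $\Phi$ over regular values are discrete.*

*ii) If $f$ is pseudomonotone, then $\mu$ is the image of the measure $|\kappa(w)|\,dw$ on $U$ under $w\mapsto(y(w),u(w))$.*

**Proof**: i) Fix $w\in U$ where $y$ and $v$ are differentiable, and let the columns of $E$ be an orthonormal basis of $u^\perp$. We have $Du=EE^TDv/\|v\|$, and the derivative of $\langle u,y\rangle$ is $u^TDy+y^TDu$. The term $y^TDu$ is removed by row operations, so that
$$J\Phi=\frac1{\|v\|^{n-1}}\left|\det\begin{pmatrix}E^TDv\\ u^TDy\end{pmatrix}\right| .$$
Multiplying the first $n$ rows of the matrix in (8) by the orthogonal matrix $[E\ \ u]^T$ and expanding along the last column, we find the same value for $|\kappa|$.

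Applying (5) to the indicator function of $\{\kappa=0\}$ shows that almost every value is regular. Where $\kappa\ne0$, the derivative of $\Phi$ exists and is injective, so such a point is isolated in its fiber.

ii) For $(u,p)\in\pi(\mathcal C)\setminus\Delta$ and $\hat y=\hat y(u,p)$,
$$\Phi^{-1}(u,p)=\{\hat y+\eta u-F(\hat y):\ \eta>0,\ \eta u\in\Gamma_f(\hat y)\}.$$
This set is nonempty and convex. For regular $(u,p)$ it is also discrete, and hence a single point. The fibers over the complement of $\pi(\mathcal C)$ are empty. By (5), for Borel $g\ge0$,
$$\int_Ug(y(w),u(w))\,|\kappa(w)|\,dw=\int_{\pi(\mathcal C)\setminus\Delta}g(\hat y(u,p),u)\,d\Lambda=\int g\,d\mu .\qquad\square$$

**Corollary 3.4.** *Assume that $K$ is compact, $f$ is pseudomonotone and (D) holds. Then $\kappa$ is integrable, and:*

*i) For $x\in K\setminus S$ and $t(w)=\langle u(w),x-y(w)\rangle$,*

$$x-\frac{n+q}{q}\ \frac{\int_{\{t>0\}}t^q\,u\,|\kappa|\,dw}{\int_{\{t>0\}}t^{q-1}\,|\kappa|\,dw}\ \in\ S. \tag{9}$$

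*ii) The Steiner point of $S$, which is a solution, is given by*

$$\operatorname{st}(S)=\operatorname{st}(K)-\frac1{\omega_n}\int u\,|\kappa|\,dw. \tag{10}$$

*iii) Let $w$ be a random point with a positive density $\rho$ on $\mathbb R^n$, and put*
$$X=\operatorname{st}(K)-\frac{|\kappa(w)|\,u(w)}{\omega_n\,\rho(w)} .$$
*Then $X$ is integrable and $\mathbb E X\in S$. Consequently, averages of independent copies of $X$ converge almost surely to a solution.*

**Proof**: Integrability follows from Proposition 3.3(ii), since $\mu$ is finite, and (i) restates Theorem 3.2. By (6), $\int u|\kappa|\,dw=\int_\Sigma(h_K-h_S)\,u\,d\sigma$, which gives (ii). Item (iii) follows from (ii) and the strong law of large numbers. □

For $K=[a,b]\subset\mathbb R$, formula (10) says that the midpoint of $S$ is $\frac12(a+b)-\frac12\int_a^b\operatorname{sign}F(y)\,dy$.

In higher dimension the points $w\notin K$ cannot be ignored. Let $K$ be the unit disc and $F$ the rotation by a right angle, so that $S=\{0\}$. Then $\kappa=0$ inside $K$. The points $w=(1+\theta)y$, with $\|y\|=1$ and $\theta>0$, give $v=F(y)+\theta y$ and $p=\theta/\sqrt{1+\theta^2}$. They cover $\Omega(S)=\Sigma\times(0,1)$ exactly once.

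## 4 Simultaneous projection methods for EP

In this section $f$ is pseudomonotone and $K$ may be unbounded. We borrow from [15] the idea of working in a ball at each iteration, but center the ball at the current iterate. Besides $q$, the algorithms use a radius $r>0$ and a relaxation parameter $\lambda$. The first one projects onto cuts, and admits any $\lambda\in(0,1/\beta]$.

**Algorithm 1.**

**Initial step:** Take any $x^0\in K$.

**Iterative step:** With $x^m$ available,

a) Put $K_m=K\cap B(x^m,r)$, and let $\mu_m$ be the curvature measure of EP($K_m$).

b) If the cuts violated by $x^m$ are $\mu_m$-null, stop. Otherwise, let $\nu_m$ be the probability measure on them proportional to $t^{q-1}d\mu_m$.

c) Set
$$x^{m+1}=x^m+\lambda\Big(\int P_{H(y,u)}(x^m)\,d\nu_m-x^m\Big).$$

**Algorithm 2.**

This algorithm uses exact projections and requires $\lambda\in(0,1]$. It keeps the initial step and steps (a) and (b), and continues with

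c') Set
$$x^{m+1}=x^m+\lambda\Big(\int P_{L_f(y)}(x^m)\,d\nu_m-x^m\Big).$$

If the diagonal gradient exists and is locally Lipschitz, then $\mu_m$ is given by (8), with $K_m$ in place of $K$.

**Proposition 4.1.** *In both algorithms the integrals exist and the iterates belong to $K$. They stop at $x^m$ if and only if $x^m\in S$. Moreover, the depth at $x^m$ of any cut $(y,u)$ of EP($K_m$) satisfies*

$$t\le d(x^m,L_f(y)). \tag{11}$$

**Proof**: Assume inductively that $x^m\in K$. By Theorem 3.2, the algorithms stop exactly when $x^m\in S(K_m)$. By Lemma 2.2, this is equivalent to $x^m\in S$. Otherwise, Theorem 3.2 provides a point $s^m$ such that

$$\int tu\,d\nu_m=\beta\,(x^m-s^m),\qquad s^m\in S(K_m). \tag{12}$$

In Algorithm 1 we get $x^{m+1}=x^m+\lambda\beta(s^m-x^m)\in K$.

Let $y\in K_m$ and $z=P_{L_f(y)}(x^m)$. Since $y\in L_f(y)$ by P1, we have $\|z-x^m\|\le\|y-x^m\|\le r$. Thus $z\in K_m$ and $f(y,z)\le0$, so that $z\in H(y,u)$ for every cut $(y,u)$ of EP($K_m$). This proves (11).

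Continuity of $f$ makes $y\mapsto d(x^m,L_f(y))$ lower semicontinuous. Hence the map $y\mapsto z$ has a Borel graph, and is Borel. It takes values in $K_m$, so the integral in (c') exists and $x^{m+1}\in K$. □

For the convergence analysis, write $d_m=d(x^m,S)$ and
$$\gamma=\lambda\beta\,(2-\lambda\beta)\ \text{ for Algorithm 1},\qquad\gamma=\lambda(2-\lambda)\,\beta^2\ \text{ for Algorithm 2}.$$
Note that $\gamma\in(0,1]$ depends only on $n$, $q$ and $\lambda$.

**Theorem 4.2.** *Assume that $f$ is pseudomonotone, and let $\{x^m\}$ be generated by Algorithm 1 or Algorithm 2.*

*i) If $S\ne\emptyset$, then*

$$d_{m+1}^2\le d_m^2-\gamma\min\{r,d_m\}^2. \tag{13}$$

*Hence $d_m\le r$ for all $m\ge d_0^2/(\gamma r^2)$, and $d_{m+1}\le\sqrt{1-\gamma}\,d_m$ whenever $d_m\le r$. The sequence either ends at a solution or converges to one $R$-linearly, with ratio at most $\sqrt{1-\gamma}$.*

*ii) If $S=\emptyset$, then the sequence is unbounded.*

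**Proof**: Take $s^m$ as in (12). By Lemma 2.2, $\|x^m-s^m\|\ge\min\{r,d_m\}$. Let $z$ belong to $L_f(y)$ for all $y\in K_m$. We claim that

$$\|x^{m+1}-z\|^2\le\|x^m-z\|^2-\gamma\,\|x^m-s^m\|^2 \tag{14}$$

holds for Algorithm 2, and also for Algorithm 1 when $s^m\notin S$.

In the latter case $s^m=P_{L_f(s^m)}(x^m)$ by Lemma 2.2, and (14) is (2) with relaxation parameter $\lambda\beta$. For Algorithm 2, integrating (2) and using the convexity of $\|\cdot\|^2$, we obtain
$$\|x^{m+1}-z\|^2\le\|x^m-z\|^2-\lambda(2-\lambda)\int d(x^m,L_f(y))^2\,d\nu_m .$$
By (11), Jensen's inequality and (12), the last integral is at least
$$\int t^2\,d\nu_m\ge\Big\|\int tu\,d\nu_m\Big\|^2=\beta^2\|x^m-s^m\|^2 .$$
The claim follows.

i) Since $S=Y_f$, we may take $z=P_S(x^m)$ in (14), which yields (13). The only remaining case is Algorithm 1 with $s^m\in S$. There, convexity of $d(\cdot,S)$ gives $d_{m+1}\le(1-\lambda\beta)d_m$, that is, $d_{m+1}^2\le(1-\gamma)d_m^2$. So (13) holds again.

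The assertions about $d_m$ are immediate from (13). By (11) and $S\subset L_f(y)$, both algorithms satisfy $\|x^{m+1}-x^m\|\le\lambda d_m$. The steps are thus eventually dominated by a geometric sequence of ratio $\sqrt{1-\gamma}$, and the limit lies in $S$.

ii) The algorithms never stop. If $\{x^m\}$ were bounded, all the sets $K_m$ would lie in a compact convex $C\subset K$. Take $z\in S(C)$. By pseudomonotonicity, $z\in L_f(y)$ for all $y\in C$. Since $s^m\notin S$, inequality (14) holds with $\|x^m-s^m\|=r$ for every $m$. Then $\|x^m-z\|^2$ eventually becomes negative, which is absurd. □

**Corollary 4.3.** *Assume that $f$ is pseudomonotone and $S\neq\emptyset$.*

*i) If $K$ is compact, $r\ge\operatorname{diam}K$ and $q=\lambda=1$, then $\mu_m=\mu$ for all $m$, and Algorithm 1 satisfies $d_{m+1}\le\frac n{n+1}\,d_m$.*

*ii) If $\lambda=1/\beta$, then Algorithm 1 reaches a solution in at most $\lceil d_0^2/r^2\rceil$ iterations.*

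**Proof**: In (i) we have $K_m=K$, $d_m\le r$ and $\sqrt{1-\gamma}=n/(n+1)$. In (ii) we have $\gamma=1$, so (13) gives $d_m^2\le\max\{0,d_0^2-mr^2\}$. □

The ratio in item (i) is close to the best possible for fixed weights. The next proposition shows that, on a problem with a unique solution lying in the interior of $K$, no fixed measure guarantees a factor below $(n-1)/n$ in each unrelaxed step.

**Proposition 4.4.** *Let $\mu'$ be a finite Borel measure on the halfspaces containing a point $z$. Let $T(x)$ be the $\mu'$-average of the projections of $x$ onto the halfspaces it violates, with $T(x)=x$ if these are $\mu'$-null. Then every sphere centered at $z$ contains a point $x$ with $\|T(x)-z\|\ge\frac{n-1}n\|x-z\|$.*

**Proof**: We may assume that $z=0$ and that the sphere is $\Sigma$, so that $\mu'$ is carried by $\{p\ge0\}$. For $p\ge0$, the divergence theorem gives
$$\int_\Sigma\max\{0,\langle u,x\rangle-p\}\,\langle u,x\rangle\,d\sigma(x)=\operatorname{vol}\{x\in B(0,1):\langle u,x\rangle>p\}\le\frac1n\,\sigma\{x\in\Sigma:\langle u,x\rangle>p\}.$$
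The inequality holds because the solid cap lies in the cone over the spherical cap. Let $M(x)$ be the measure of the halfspaces violated by $x$. Integrating with respect to $\mu'$, we get
$$\int_\Sigma M(x)\,\langle x-T(x),x\rangle\,d\sigma\le\frac1n\int_\Sigma M(x)\,d\sigma .$$
Hence some $x\in\Sigma$ satisfies $\langle x-T(x),x\rangle\le1/n$, and then $\|T(x)\|\ge1-1/n$. □

We add three comments. First, for $q=n$ one has $1/\beta=2$. Theorem 3.2 then says that a weighted centroid of the *reflections* of $x$ is a solution, so that a step of Cimmino's original type [8] is exact.

Second, with $\lambda=1/\beta$ the iterate $x^{m+1}$ solves EP($K_m$). For convex minimization, finite termination of such a sequence of ball subproblems is proved in [13]. Here each subproblem is replaced by an average of projections.

Third, Algorithm 2 does not need the exact measure. If $\nu_m$ is replaced by a probability measure $\nu'_m\ge c\,\nu_m$ on the cuts, with $c>0$, the same proof gives (13) with $c\gamma$ in place of $\gamma$. If, in addition, the integral is replaced by a single sample from $\nu_m'$, this bound holds for the conditional expectation of $d_{m+1}^2$.

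## 5 A signed formula for EP without pseudomonotonicity

In this section $K$ is compact and (D) holds, but $f$ need not be pseudomonotone. Many points $w$ may now generate the same halfspace, and we count them with signs. For a regular value with a finite fiber, let
$$\chi(u,p)=\sum_{w\in\Phi^{-1}(u,p)}\operatorname{sign}\kappa(w).$$

We use two properties of the Brouwer degree ([9], Chapter 1). It is invariant under homotopies without zeros on the boundary of the domain. Also, if a continuous map has a nonsingular derivative at each of its zeros, its degree is the sum of the signs of the determinants.

**Lemma 5.1.** *Let $(u,p)$ and $(-u,-p)$ be regular. Suppose that the hyperplane $\Pi=\{z:\langle u,z\rangle=p\}$ misses $S$ and has points of $K$ strictly on both sides. Then both fibers are finite, and:*

*i) $\chi(u,p)+\chi(-u,-p)=1$.*

*ii) If $h_S(u)<p$, then $\chi(-u,-p)=0$.*

**Proof**: Define $G:\mathbb R^{n+1}\to\mathbb R^{n+1}$ by
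$$G(w,\eta)=\big(v(w)-\eta u,\ \langle u,y(w)\rangle-p\big).$$
No zero has $\eta=0$, because $v(w)=0$ implies $y(w)\in S$. The zeros with $\eta>0$ correspond to $\Phi^{-1}(u,p)$, and those with $\eta<0$ to $\Phi^{-1}(-u,-p)$. At each zero, $\det DG=|\eta|^{n-1}\kappa(w)\ne0$ by (8), so the zeros are isolated.

At a zero we have $\eta u-F(y)\in N_K(y)$, and therefore

$$\eta\,(\langle u,z\rangle-p)\le\langle F(y),z-y\rangle\le\max_K\|F\|\cdot\operatorname{diam}K\quad\text{for all } z\in K. \tag{15}$$

Choosing $z$ on either side of $\Pi$ bounds $\eta$, and hence $w=y+\eta u-F(y)$. So there are finitely many zeros, and the degree of $G$ on a large ball is $\chi(u,p)+\chi(-u,-p)$.

i) Fix $c\in K\cap\Pi$, and deform $F$ linearly into the map $y\mapsto y-c$. By (15) the zeros remain bounded, and $G$ is deformed into
$$(w,\eta)\mapsto\big(w-c-\eta u,\ \langle u,P_K(w)-c\rangle\big).$$
Now replace $P_K(w)$ by $(1-\theta)P_K(w)+\theta w$, with $\theta\in[0,1]$. At a zero we have $w-c=\eta u$, and multiplying the last component by $\eta$ gives
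$$0=(1-\theta)\langle w-c,P_K(w)-c\rangle+\theta\eta^2\ge(1-\theta)\|P_K(w)-c\|^2+\theta\eta^2 .$$
For $\theta>0$ this forces $\eta=0$. For $\theta=0$ it gives $\eta u\in N_K(c)$, and again $\eta=0$, because $K$ has points on both sides of $\Pi$. Thus $(c,0)$ is the only zero along this homotopy. At $\theta=1$ the map is affine with determinant $u^Tu=1$, so the degree is $1$.

ii) The degree of $G$ on the part of a large ball where $\eta<0$ is $\chi(-u,-p)$. Replace $p$ by $p'$, and let $p'$ increase from $p$ to $h_K(u)+1$. No zero with $\eta=0$ appears, since $h_S(u)<p'$. The zeros with $\eta<0$ remain bounded, by (15) with $p'$ in place of $p$ and a fixed $z$ satisfying $\langle u,z\rangle<p$. For $p'>h_K(u)$ there are no zeros, so the degree is $0$. □

**Theorem 5.2.** *Assume that $K$ is compact, (D) holds and $\kappa$ is integrable. Suppose that either*

*a) $S$ is a single point, and put $Z=S$; or*

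*b) $Y_f\ne\emptyset$ and $S\setminus Y_f$ is at most countable, and put $Z=Y_f$.*

*Then the conclusions of Corollary 3.4 hold with $\kappa$ in place of $|\kappa|$ and $Z$ in place of $S$.*

**Proof**: By (5) and the integrability of $\kappa$, almost every fiber is finite. Applying (5) to positive and negative parts, we get
$$\int_U(g\circ\Phi)\,\kappa\,dw=\int g\,\chi\,d\Lambda$$
for every locally bounded Borel $g$. We show that $\chi$ is almost everywhere the indicator function of $\Omega(Z)$. This identity then takes the place of (6), and since $Z$ is compact and convex, the proofs of Theorem 3.2 and Corollary 3.4 apply.

We discard the null set of those $(u,p)$ such that $(u,p)$ or $(-u,-p)$ is not regular, or $\Pi$ supports $K$ or $Z$, or $\Pi$ meets the countable set $S\setminus Z$. If $\Pi$ misses $K$, then the fiber is empty and $(u,p)\notin\Omega(Z)$. So assume that $K$ has points strictly on both sides of $\Pi$. We must prove that $\chi(u,p)=0$ if $p<h_Z(u)$, and that $\chi(u,p)=1$ if $p>h_Z(u)$.

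Let $p<h_Z(u)$. In case (a) we have $h_S(-u)<-p$, and Lemma 5.1(ii) applied to $(-u,-p)$ gives $\chi(u,p)=0$. In case (b) the fiber is empty, because the halfspace of every cut contains $Y_f$.

Let $p>h_Z(u)$. Then $\Pi$ misses $S$, and $-p<h_Z(-u)$. By the previous paragraph $\chi(-u,-p)=0$, and Lemma 5.1(i) gives $\chi(u,p)=1$. □

The integrability hypothesis is automatic for a large class of data.

**Proposition 5.3.** *If $K$ is compact, (D) holds, and $K$ and $F$ are semialgebraic, then $\kappa$ is integrable.*

**Proof**: The map $\Phi$ is semialgebraic, so there is a uniform bound $M$ on the number of connected components of its fibers ([5], Section 9.3). Fibers over regular values are discrete, and thus have at most $M$ points. Since the range of $\Phi$ is bounded, (5) gives $\int|\kappa|\,dw\le M\,\Lambda(\Phi(U))<\infty$. □

For instance, case (a) covers every finite game with a unique equilibrium in mixed strategies, whether or not CFP is consistent. Case (b) strengthens the hypothesis $Y_f\ne\emptyset$ of [15] by a countability condition. There the formula returns a solution of CFP itself, and the other solutions of EP have no effect on it. Since the weights may be negative, the analysis of Algorithm 2 does not extend to these cases.

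## 6 The remotest set control strategy for EP

As $q$ grows, $\nu_x$ concentrates on the deepest cuts and $\beta$ tends to $1$. This suggests that a single set $L_f(y)$ already accounts for the whole distance to $S$. We confirm it directly, and deduce a rate for Algorithm 4 of [15].

That algorithm searches a nonempty subset of $K$ which contains $K\cap B(x^m,1)$. It picks a point $y^m$ maximizing $d(x^m,L_f(y))$ over this subset up to an error $\varepsilon_m$, and sets
$$x^{m+1}=x^m+\lambda_m\big(P_{L_f(y^m)}(x^m)-x^m\big),\qquad\lambda_m\in[\alpha,2-\alpha],\quad\alpha\in(0,1).$$

**Theorem 6.1.** *i) Under the standing assumptions alone, for every $x\in\mathbb R^n$,*
$$d(x,S)\le\sup_{y\in K}d(x,L_f(y))\le d(x,Y_f).$$
*If $f$ is pseudomonotone, the three quantities are equal.*

*ii) If $f$ is pseudomonotone and $S\ne\emptyset$, then Algorithm 4 of [15] satisfies*
$$d_{m+1}^2\le d_m^2-\alpha(2-\alpha)\big(\max\{0,\ \min\{1,d_m\}-\varepsilon_m\}\big)^2 .$$

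**Proof**: Let $0<r<d(x,S)$. If $K\cap B(x,r)$ is empty, every set $L_f(y)$ is at distance greater than $r$ from $x$. Otherwise, Theorem 2.1(i) and Lemma 2.2 give $s\in K\cap B(x,r)$ with $d(x,L_f(s))=r$. This proves the first inequality in (i). The second one follows from $Y_f\subset L_f(y)$, and the equalities from Theorem 2.1(ii).

The same argument, with $x=x^m$ and $r<\min\{1,d_m\}$, shows that $d(x^m,L_f(y^m))\ge\min\{1,d_m\}-\varepsilon_m$. Item (ii) now follows from (2) with $z=P_S(x^m)$. □

The first inequality in (i) is a quantitative reading of the coercivity argument in [4]. In the terminology of [3], the equality says that the CFP of every solvable pseudomonotone problem is linearly regular with constant one. It also shows that the remotest set subproblem is demanding, since its optimal value over all of $K$ is the distance to $S$.
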